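# A Damped Greedy Algorithm for Correct Support Selection in Noise at Any Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Meng gave a condition under which their greedy algorithm AMOP selects no wrong index from noisy data. It forces the restricted isometry constant $\delta_{2s}$ to be of order at most $1/(R\sqrt s)$, where $s$ is the sparsity and $R$ the dynamic range of the signal. Later work on orthogonal matching pursuit removed $R$ and showed that $\sqrt s$ is unavoidable for the worst sign pattern. We give a deterministic greedy algorithm that selects no wrong index, and finds the whole support, when $\delta_{2s}\le c/\sqrt{2\ln s}$ with $c<1$ and $s$ is large. This holds for every such matrix, support and dynamic range, and for all but a vanishing fraction of the sign patterns. The noise is arbitrary of norm $\epsilon$, and the entries need only exceed $(2+o(1))\epsilon/(1-c)$. The bound $c<1$ is sharp. The algorithm damps its coefficient updates, and we prove that no algorithm which takes the largest correlations and then projects fully can match it.

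## I. Introduction

Sparse recovery asks for a vector $x\in\mathbb R^N$ with few nonzero entries, given
$$y=\Phi x+n,\qquad \|n\|_2\le\epsilon .$$
Throughout, $\Phi$ is a real $m\times N$ matrix with unit columns $\phi_j$. The support $S^0$ of $x$ has size $s\le N/2$, and $\mu$ and $M$ are the smallest and largest nonzero magnitudes of $x$. The restricted isometry constant $\delta_k$ is the largest spectral norm of $\Phi_I^T\Phi_I-\mathrm{Id}$ over $|I|\le k$. We write $\delta=\delta_{2s}$.

Convex and greedy methods both solve this problem when suitable isometry constants are below an absolute constant. Examples are $\ell_1$ minimization [2], CoSaMP [3], and orthogonal matching pursuit (OMP) with extra iterations [4]. These guarantees allow wrong indices along the way. Our subject is the stronger property that the selected set $S$ satisfies $S\subseteq S^0$ at *every* iteration, so that each decision is final.

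Zhang, Li and Meng [1, Proposition 1] state this property for their Adaptive Orthogonal Matching Pursuit (AMOP) under the condition
$$\mu\ \ge\ 2\Big(\epsilon+\frac{\delta}{1-\delta}\sqrt s\,M\Big).\tag{1}$$
For OMP, Wen et al. [5], building on Mo [6], proved it under
$$\mu\ >\ 2\epsilon+\delta_{s+1}\sqrt{s+1}\,\mu .\tag{2}$$
The noise term was refined in [7]. The order $\sqrt s$ cannot be lowered if every sign pattern must be covered [6], [8].

Known results for typical signals carry other restrictions. The analysis of thresholding with random signs [9] depends on the dynamic range and on $N$. That of OMP in [10] needs decaying coefficients and small coherence. The result of [11] allows wrong selections, and [12] needs independent random columns. The Lasso result of [13] concerns random supports and a single regularization level.

This paper presents an algorithm, Damped Matching Pursuit (DMP), for which (1) and (2) are replaced by
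$$\mu\ >\ (1+o(1))\big(2\epsilon+\delta\sqrt{2\ln s}\,\mu\big)\tag{3}$$
outside a vanishing fraction of sign patterns. Proposition 1 gives the explicit form. Neither $M$ nor $N$ appears in the condition or in the exceptional fraction. Some exceptional patterns are unavoidable, by the worst-case results just cited. We also prove three complementary results.

- For AMOP itself, $\sqrt s$ in (1) can be replaced by a multiple of $\sqrt{\ln s}$ for most sign patterns (Proposition 2).
- The factor $\sqrt{2\ln s}$ is optimal, including its constant (Proposition 3).
- At unrestricted dynamic range, OMP, AMOP and all similar algorithms can fail for almost all sign patterns with $\delta=O(s^{-1/11})$ (Proposition 4).

Section II describes the algorithm and Section III analyzes it. Section IV treats implementation. Section V gives the examples that limit further improvement, and Section VI concludes.

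## II. Description of the Algorithm

### A. Motivation

The correlation of a wrong column with the residual is a weighted sum of the entries not yet removed. If their signs were independent, cancellation would eliminate the factor $\sqrt s$. But the algorithm decides what to remove by looking at data that depend on those signs. A tiny perturbation can make it remove the positive entries of a group and leave the negative ones, which destroys the cancellation.

We therefore keep the usual selection by largest correlations, but subtract only a small part of an entry that has just crossed the threshold. The residual then depends smoothly on the data.

### B. DMP Algorithm

Fix $0<\gamma\le1/20$. Let $\Lambda$ be the odd function with $\Lambda(v)=\min\{v,(2+2\gamma-v)_+\}$ for $v\ge0$. Put
$$\Psi(v)=\frac1{2\gamma}\int_{-\gamma}^{\gamma}\Lambda(v+a)\,da,\qquad \eta_L(v)=v-L\Psi(v/L).$$
Both functions are odd and act on vectors entrywise. Since $\Lambda$ is 1-Lipschitz, the definition gives:

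- $\Psi(v)=v$ for $|v|\le1$, and $\Psi(v)=0$ for $|v|\ge2+3\gamma$;
- $|\Psi(v)|\le\min\{|v|,1+\gamma\}$;
- $0\le\eta_L'\le2$, and $\eta_L'$ is Lipschitz with constant $1/(\gamma L)$.

**Algorithm 1 (Damped Matching Pursuit).** *Input:* $\Phi$, $y$, $\epsilon$, $\gamma$.

1. Set $z=0$ and $S=\emptyset$. If $\|y\|_2\le\epsilon$, stop. Let $L$ be the smallest integer power of $1-\gamma$ that is at least $\|\Phi^Ty\|_\infty$.
2. Compute $u=\Phi^T(y-\Phi z)$.
3. Add to $S$ every $j$ with $|u_j|>L$.
4. For $j\in S$, replace $z_j$ by $\eta_L(z_j+u_j)$.
5. If $\min_w\|y-\Phi_Sw\|_2\le\epsilon$, output $S$ and the minimizer, and stop.
6. Replace $L$ by $(1-\gamma)L$ and go to step 2.

The sparsity is not an input, and no index ever leaves $S$. Since $\eta_L$ vanishes on $[-L,L]$, step 4 is the same as $z\leftarrow\eta_L(z+u)$ on all coordinates.

The ingredients are familiar. Step 3 is stagewise selection as in [14], and $\eta_L$ is a smoothed firm shrinkage [15]. Thresholding iterations with a decreasing level were analyzed in [16], [17] for coherence of order $1/s$. The contribution here is the guarantee.

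## III. Theoretical Analysis of Performance

Fix $\Phi$, $S^0$ and the magnitudes $|x_j|$. Let the sign pattern $\sigma$ of $x$ be uniform on $\{\pm1\}^s$. For a vector-valued function $h$ of $\sigma$, let $Jh(\sigma)$ be the matrix whose $i$th column is
$$\tfrac12\big(h(\sigma)-h(\sigma^{(i)})\big),$$
where $\sigma^{(i)}$ is $\sigma$ with sign $i$ reversed. Matrix norms are spectral norms.

### A. Size of the Interference

A union bound over the columns would cost $\sqrt{\ln N}$. The first lemma avoids this. Its proof starts from the covariance representation method of Bobkov, Götze and Houdré [18].

**Lemma 1.** *Let $A$ be a matrix in which every submatrix formed by at most $s$ rows has norm at most $\delta$. Let $h$ be an odd function of $\sigma$ with $\|h\|_2\le\lambda\sqrt s$ and $\|Jh\|\le\lambda$ everywhere, where $\lambda>0$. Then for $\tau\ge1$,*
$$\mathbb P\{\|Ah\|_\infty>\delta\lambda(1+\tau)\}\le\frac{2\,\mathbb E\|h\|_2^2}{\lambda^2}\,e^{-\tau^2/2}.$$

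*Proof.* The case $\delta=0$ is trivial, so rescale to $\delta=\lambda=1$. Write $\partial_iF=(F|_{\sigma_i=1}-F|_{\sigma_i=-1})/2$. Each coordinate $F=(Ah)_j$ is odd and satisfies $\sum_i(\partial_iF)^2\le1$ everywhere.

Let $Q$ multiply the Walsh function $\prod_{i\in I}\sigma_i$ by $1/(|I|+1)$. It is the average over $\rho\in[0,1]$ of the noise operators with multipliers $\rho^{|I|}$, so it is a Markov operator. Hence $\sum_i(Q\partial_iF)^2\le1$ everywhere. Since $\mathbb EF=0$, comparing Walsh coefficients gives, for any function $W$,
$$\mathbb E[FW]=\sum_i\mathbb E[\partial_iW\cdot Q\partial_iF].$$

Take $W=g(F)$ with $g'$ nonnegative and convex. The trapezoid bound for $\int g'$ gives
$$|\partial_iW|\le|\partial_iF|\cdot\tfrac12\big(g'(F|_{\sigma_i=1})+g'(F|_{\sigma_i=-1})\big).$$
Neither $\partial_iF$ nor $Q\partial_iF$ depends on $\sigma_i$. Therefore
$$\mathbb E[Fg(F)]\le\mathbb E\Big[g'(F)\sum_i|\partial_iF|\,|Q\partial_iF|\Big]\le\mathbb E\,g'(F).$$
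With $g(v)=(v-1)_+^{k+1}$ and $k\ge2$, this yields
$$\mathbb E(F-1)_+^{k+2}\le(k+1)\,\mathbb E(F-1)_+^k .$$
By symmetry the same recursion holds for $Y_j=(|(Ah)_j|-1)_+$. Thus $\mathbb EY_j^{2k}\le(2k-1)!!\,\mathbb EY_j^2$, and summing the power series gives
$$\mathbb E[\cosh(\tau Y_j)-1]\le(e^{\tau^2/2}-1)\,\mathbb EY_j^2 .\tag{4}$$

Any $s$ entries of $Ah$ have sum of squares at most $\|h\|_2^2\le s$. So fewer than $s$ of the $Y_j$ are nonzero, and consequently $\sum_jY_j^2\le\|h\|_2^2$. Summing (4) over $j$ and using Markov's inequality,
$$\mathbb P\{\max_jY_j>\tau\}\le\frac{e^{\tau^2/2}-1}{\cosh(\tau^2)-1}\,\mathbb E\|h\|_2^2 .$$
With $\zeta=e^{\tau^2/2}$, the fraction equals $2\zeta^2/(\zeta^3+\zeta^2-\zeta-1)$. This is at most $2/\zeta$, because $\zeta\ge\sqrt e$ implies $\zeta^2\ge\zeta+1$. ∎

### B. Localization of the Error

We next study a noiseless reference iteration confined to $S^0$. We identify $x$ with its restriction to $S^0$ when convenient. Let $L_0\ge2\|x\|_2$ be an integer power of $1-\gamma$, chosen independently of $\sigma$. Set
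$$L_t=(1-\gamma)^tL_0,\qquad E=\Phi_{S^0}^T\Phi_{S^0}-\mathrm{Id},\qquad \kappa=1+10\gamma\le\tfrac32 .$$
Define $h^0=x$ and
$$h^{t+1}=x-\eta_{L_t}(x+Eh^t)=L_t\Psi\Big(\frac{x+Eh^t}{L_t}\Big)-Eh^t .\tag{5}$$
Each $h^t$ is an odd function of $\sigma$.

**Lemma 2.** *If $\delta\le\gamma$, then for every $\sigma$ and $t$,*
$$\|h^t\|_2\le\kappa L_t\sqrt s,\qquad \|Jh^t\|\le\kappa L_t .$$
*Moreover, $\sum_{t\ge0}\|h^t\|_2^2/L_t^2\le4s/\gamma$ for every $\sigma$.*

*Proof.* The first two bounds hold at $t=0$, since $Jh^0=\operatorname{diag}(x)$. Assume them at $t$, and write $L=L_t$. By (5),
$$\|h^{t+1}\|_2\le(1+\gamma+\delta\kappa)L\sqrt s\le\kappa(1-\gamma)L\sqrt s,$$
because $\kappa(1-\gamma)\ge1+8.5\gamma$.

Put $v=x+Eh^t$ and $B=E\,Jh^t$, so that $\|B\|\le\frac32\gamma L$. For $k\ne i$, reversing $\sigma_i$ leaves $x_k$ fixed and changes $v_k$ to $v_k-2B_{ki}$. Taylor's formula gives
$$(Jh^{t+1})_{ki}=-\eta_L'(v_k)B_{ki}+Z_{ki},\qquad |Z_{ki}|\le\frac{B_{ki}^2}{\gamma L}.$$
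Set $Z_{ii}=0$. Every absolute row sum and column sum of $Z$ is at most $\|B\|^2/(\gamma L)$. By Schur's test, so is $\|Z\|$.

On the diagonal, the second form of (5) gives $|(Jh^{t+1})_{ii}+B_{ii}|\le(1+\gamma)L$. Since $|\eta_L'-1|\le1$, we can write
$$Jh^{t+1}=-\operatorname{diag}(\eta_L'(v))\,B+Z+D,$$
where $D$ is diagonal and $\|D\|\le(1+\gamma)L+\|B\|$. Hence
$$\|Jh^{t+1}\|\le(1+\gamma)L+3\|B\|+\frac{\|B\|^2}{\gamma L}\le(1+7.75\gamma)L\le\kappa L_{t+1}.$$

For the last claim, let $a_t=\|h^t\|_2/L_t$ and $b_t=\|\Psi(x/L_t)\|_2$. Since $\eta_L$ is 2-Lipschitz, (5) gives
$$(1-\gamma)a_{t+1}\le b_t+2\delta a_t .$$
An entry $x_k$ contributes to $b_t^2$ only while $|x_k|/L_t<2+3\gamma$, and then contributes at most $x_k^2/L_t^2$. Summing a geometric series for each entry,
$$\sum_tb_t^2\le\frac{s(2+3\gamma)^2}{1-(1-\gamma)^2}\le\frac{2.4\,s}{\gamma}.$$
Also $a_0\le\frac12$. The triangle inequality in $\ell_2$, over any finite initial range of $t$, now gives
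$$0.85\Big(\sum_ta_t^2\Big)^{1/2}\le\tfrac12+\sqrt{2.4\,s/\gamma}\le1.7\sqrt{s/\gamma},$$
where we used $s/\gamma\ge20$. ∎

The last bound does not depend on the number of levels. This is what makes the failure probability independent of the dynamic range.

### C. Keeping the Support Correct

**Proposition 1.** *Let $\delta\le\gamma\le1/20$ and $0<p<1$, and put*
$$\Gamma=1+\sqrt{2\ln\frac{8s}{\gamma p}} .$$
*Suppose that*
$$\mu>(1+10\gamma)\,(2\epsilon+\delta\,\Gamma\mu).\tag{6}$$
*Then, for all but a fraction $p$ of the sign patterns, the following hold simultaneously for every noise vector with $\|n\|_2\le\epsilon$.*

1. *$S\subseteq S^0$ at every iteration of DMP.*
2. *DMP stops with $S=S^0$ within $3+\gamma^{-1}\ln(4\|x\|_2/\mu)$ iterations.*
3. *Its output $\hat x$ satisfies $\|\hat x-x\|_2\le\epsilon/\sqrt{1-\delta}$.*

*If (6) holds with $\sqrt s$ in place of $\Gamma$, the conclusions hold for all sign patterns.*

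*Proof.* Let $A$ consist of the columns of $\Phi^T\Phi-\mathrm{Id}$ indexed by $S^0$. Any $s$ rows of $A$ lie in a principal submatrix of $\Phi^T\Phi-\mathrm{Id}$ of order at most $2s$. So $A$ satisfies the hypothesis of Lemma 1.

Put $\alpha=\kappa\delta\Gamma$, which is less than 1 by (6). Apply Lemma 1 to each $h^t$, with $\lambda=\kappa L_t$ and $\tau=\Gamma-1$. By Lemma 2,
$$\|Ah^t\|_\infty\le\alpha L_t\quad\text{for all }t\ge0,\tag{7}$$
except with probability at most $(8s/\gamma)e^{-\tau^2/2}=p$. If $\Gamma$ is replaced by $\sqrt s$, then (7) holds for every $\sigma$ by the first bound of Lemma 2.

The event (7) does not involve the noise. Fix a pattern satisfying it, and any admissible $n$. We have $\|\Phi^Ty\|_\infty\le\|y\|_2\le2\|x\|_2\le L_0$. Starting DMP at level $L_0$ only adds iterations in which $z=0$ and $S=\emptyset$, so we analyze that run. Let $z^t$ and $u^t$ be its vectors in step 2 at level $L_t$.

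Let $t^*$ be the first $t$ with $L_t<\mu/2$. For $t\le t^*$ we have $L_t\ge(1-\gamma)\mu/2$. Condition (6) says that $\kappa\epsilon<(1-\alpha)\mu/2$. Hence
$$(1+3\delta)\epsilon\le(1-\gamma)\kappa\epsilon<(1-\alpha)L_t\qquad(t\le t^*).\tag{8}$$

We now use induction. Suppose $t\le t^*$ and no wrong index was selected before iteration $t$. Then the errors $\tilde h^k=x-z^k$ are supported on $S^0$ for $k\le t$, and for $k<t$,
$$\tilde h^{k+1}=x-\eta_{L_k}\big(x+E\tilde h^k+\Phi_{S^0}^Tn\big).$$
Comparing with (5),
$$\|\tilde h^{k+1}-h^{k+1}\|_2\le2\delta\|\tilde h^k-h^k\|_2+2\sqrt{1+\delta}\,\epsilon .$$
Since $\tilde h^0=h^0$, it follows that $\|\tilde h^t-h^t\|_2\le3\epsilon$. On all $N$ coordinates,
$$z^t+u^t-x=A\tilde h^t+\Phi^Tn .$$
Using (7) and (8),
$$\|z^t+u^t-x\|_\infty\le\alpha L_t+3\delta\epsilon+\epsilon<L_t .\tag{9}$$
For $j\notin S^0$ this reads $|u_j^t|<L_t$, so $j$ is not selected. The induction is complete.

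At $t=t^*$, (9) gives $|z_j^t+u_j^t|>\mu-L_t>L_t$ for every $j\in S^0$. Either $j$ is already in $S$, or $z_j^t=0$ and $j$ is selected now. So $S=S^0$ by iteration $t^*$, unless DMP has stopped earlier.

While $S$ is a proper subset of $S^0$, the least squares residual is at least $\sqrt{1-\delta}\,\mu-\epsilon$, which exceeds $\epsilon$ by (6). Once $S=S^0$, it is at most $\epsilon$. Thus DMP stops exactly when $S=S^0$.

The actual starting level is below $2\|x\|_2/(1-\gamma)$, which gives the iteration count. Finally, $\hat x-x=\Phi_{S^0}^\dagger n$ has norm at most $\epsilon/\sqrt{1-\delta}$. ∎

Taking $\gamma=1/\sqrt{\ln s}$ and $p=1/\ln s$ gives (3). If (3) holds with a fixed margin, a fixed small $\gamma$ works for all large $s$.

For $s\ge100$ and $\delta>0$, the last sentence of the proposition covers every case allowed by (1). Indeed, (1) implies $\delta<1/20$ and $2\epsilon\le(1-2\delta\sqrt s)\mu$. With $\gamma=\delta$ and $\Gamma=\sqrt s$, the right side of (6) is then at most $(1+10\delta)(1-\delta\sqrt s)\mu<\mu$.

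The authors of [1] illustrate their condition at $\delta=0.03/\sqrt{\ln s}$, the value from the analysis of regularized OMP [19]. Take this value with $s=10^4$.

- No signal satisfies (1).
- Condition (2), with $\delta_{s+1}=\delta$, requires $\mu$ above about $175\epsilon$.
- Proposition 1, with $\gamma=p=0.01$, requires only $\mu>2.4\epsilon$ and covers 99% of the sign patterns.

### D. Consequence for AMOP

AMOP computes $u=\Phi^TP_S^\perp y$, where $P_S^\perp$ projects orthogonally to the selected columns. It sorts the magnitudes and adds the first $k$ indices, where $k$ is the first position with
$$|u|_{[k+1]}<(1-T)\,|u|_{[k]} .$$
Here $T\in(0,1)$ is a parameter. AMOP also has a cap on $k$. We take the cap to be at least $s$, so it plays no role below.

**Proposition 2.** *Let $0<p<1$, $\Gamma'=1+\sqrt{2\ln(2s^2/p)}$ and $C_T=1+\max\{2/T,\,1/(1-T)\}$. Suppose that*
$$\mu>C_T\,(\epsilon+\delta\,\Gamma'M).$$
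*Then, for all but a fraction $p$ of the sign patterns and for every admissible noise vector, AMOP selects only indices of $S^0$ until it has selected all of them.*

*Proof.* Call a proper subset of $S^0$ a level set if it has the form $\{j:|x_j|>a\}$. There are at most $s$ level sets, including $\emptyset$, and they do not depend on $\sigma$.

For a level set $S$, let $U=S^0\setminus S$. Let $A$ be the submatrix of $\Phi^TP_S^\perp\Phi-\mathrm{Id}$ with rows outside $S$ and columns in $U$. A Schur complement of a symmetric matrix with spectrum in $[1-\delta,1+\delta]$ has spectrum in the same interval. So Lemma 1 applies to $A$, with $h=x_U$ and $\lambda=M$. Except with probability $p$, every level set and every admissible noise vector satisfy
$$|u_j-x_j|\le\rho:=\epsilon+\delta\Gamma'M\qquad(j\notin S).$$

Suppose the current $S$ is a level set. Since $\rho<(1-T)(\mu-\rho)$, the indices of $U$ fill the first $|U|$ positions, and the cut occurs at some $k\le|U|$. If $k<|U|$, then
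$$|u|_{[k]}-|u|_{[k+1]}>T(\mu-\rho)>2\rho .$$
Each newly selected entry of $x$ is therefore strictly larger in magnitude than each remaining one. So the new $S$ is either $S^0$ or again a level set, and induction finishes the proof. ∎

## IV. Practical Considerations for Implementation

An iteration of DMP needs one product with $\Phi$, one with $\Phi^T$, and $O(N)$ scalar operations. The function $\eta_L$ is piecewise quadratic, and no sorting is required.

Step 5 needs work only when $S$ grows. It can use incremental Gram–Schmidt orthogonalization as in [1]. Under Proposition 1 at most $s$ columns are processed, at total cost $O(ms^2)$.

If the measurement process can be designed, no assumption on the signs of $x$ is needed. Multiply the columns of $\Phi$ by independent random signs, as in [20]. This preserves $\delta$, and since $\eta_L$ is odd it is equivalent to randomizing $\sigma$. Proposition 1 then holds for each fixed signal with probability at least $1-p$.

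## V. Limiting Examples

Below, the vectors $e_i$ and $f_l$ together form an orthonormal system. Further orthonormal columns, orthogonal to all of these, may be appended so that $N\ge2s$.

### A. Size of the Isometry Constant and of the Noise

**Proposition 3.** *Fix $c>0$, $\mu>0$ and $\epsilon\ge0$ with $\mu<\epsilon+c\mu$. For large $s$ there are a matrix with $\delta=c/\sqrt{2\ln s}$ and a support of size $s$ with the following property. If all magnitudes equal $\mu$, then for a fraction $1-o(1)$ of the sign patterns, some admissible noise puts the largest entry of $|\Phi^Ty|$ outside $S^0$.*

*Proof.* Take $e_1,\dots,e_s$ as the true columns. Let $w=\lceil\ln^2s\rceil$, and choose $\lfloor s/w\rfloor$ disjoint blocks $W_l$ of $w$ indices. Add the columns
$$\psi_l=\delta w^{-1/2}\sum_{i\in W_l}e_i+\sqrt{1-\delta^2}\,f_l .$$
The Gram matrix has extreme eigenvalues $1\pm\delta$, so $\delta_{2s}=\delta$.

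Choose $a\in(0,1)$ with $\mu<\epsilon+ac\mu$. By Stirling's formula, a given block satisfies
$$w^{-1/2}\sum_{i\in W_l}\sigma_i\ge a\sqrt{2\ln s}$$
with probability $s^{-a^2+o(1)}$. There are $s^{1-o(1)}$ independent blocks, so some block $l$ does so with probability $1-o(1)$.

Take $n=\epsilon f_l$. For large $s$ we get $\psi_l^Ty\ge ac\mu+\sqrt{1-\delta^2}\,\epsilon>\mu$, while every true correlation has magnitude $\mu$. ∎

For $c>1$ this applies without noise. So no algorithm whose first selection includes the largest correlation can improve the constant in $\sqrt{2\ln s}$. For $c<1$, the proposition shows that the noise tolerance in (3) is asymptotically within a factor 2 of optimal for such algorithms.

The term $2\epsilon$ is itself optimal as $c\to0$. If $|x_j|\le2\epsilon$, the data $\Phi x-\frac12x_j\phi_j$ are consistent both with $x$ and with $x$ after deleting entry $j$. No method that is not told $s$ can distinguish the two.

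### B. Signals With Large Dynamic Range

Call an algorithm *fully orthogonal* if each step computes $u=\Phi^TP_S^\perp y$ and adds a nonempty set of unselected indices with the largest $|u_j|$. The number added may be chosen in any way, even with knowledge of $x$. This class contains OMP, generalized OMP, stagewise OMP [14] and AMOP.

**Proposition 4.** *For large even $q$ and $s=q^{11}+1$, there are a matrix with $\delta_{2s}\le2/q$, a support and magnitudes with the following property. For a fraction $1-o(1)$ of the sign patterns, and without noise, no fully orthogonal algorithm can select all of $S^0$ without selecting a wrong index.*

*Proof.* Put
$$d=q^{11},\qquad w=q^3,\qquad b=q^{10}/8,\qquad \xi=w/b=8q^{-7}.$$
The true columns are $\phi_i=e_i$ for $1\le i\le d$, and
$$\phi_0=\xi\sum_{i=1}^de_i+\sqrt{1-d\xi^2}\,e_0 .$$
The magnitudes are $|x_i|=i$ and $|x_0|=b$. Split $\{1,\dots,d\}$ into consecutive blocks $W_l$ ($l\ge1$) of length $w$. The wrong columns are
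$$\psi_0=\frac{e_{d/2}}q+\sqrt{1-q^{-2}}\,f_0,\qquad \psi_l=\frac1{q\sqrt w}\sum_{i\in W_l}e_i+\sqrt{1-q^{-2}}\,f_l .$$

Let $B$ hold the components of $\phi_0,\psi_0,\psi_1,\dots$ along $e_1,\dots,e_d$. Then $\|B\|^2\le64q^{-3}+2q^{-2}$. The Gram matrix differs from the identity by at most $\|B\|+\|B\|^2\le2/q$ in norm.

By symmetry assume $\sigma_0=1$. The component of $y$ along $e_i$ is then $y_i=\sigma_ii+w$. By the inequalities of Hoeffding and Kolmogorov, the following hold with probability $1-o(1)$:

- every block contains at least $w/3$ negative signs;
- $\max_k|\sum_{1\le i\le k}\sigma_ii|\le d^{3/2}q^{1/4}$.

Fix such a pattern. Call a state *regular* if $S\subset\{1,\dots,d\}$ and
$$\theta:=\max\{|y_i|:1\le i\le d,\ i\notin S\}\ge3b .$$
The initial state is regular. We show that from a regular state, a step either selects a wrong index or leads to another regular state. Since index 0 is missing in every regular state, this proves the proposition.

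In a regular state $u_i=y_i$ for each unselected $i\ge1$. These values have not changed since the start. Hence all $i$ with $|y_i|>\theta$ are selected, and all $i$ with $|y_i|<\theta$ are unselected. In particular, the unselected indices include every $i<\theta-w$ and no $i>\theta+w$. It follows that
$$|u_0|\le b+\xi\big(d^{3/2}q^{1/4}+(3w+1)d\big)=b+O(q^{39/4})<2b .$$

*Case $\theta>3d/4$.* Index $d/2$ is unselected, so the correlation of $\psi_0$ has magnitude at least $(d/2-w)/q=4b-w/q$. A step that avoids $\psi_0$ cannot take index 0. Nor can it take index $3b+w$, whose correlation has magnitude in $[3b,3b+2w]$. So if no wrong index is selected, the next state is regular.

*Case $3b\le\theta\le3d/4$.* The $2w-1$ integers strictly between $\theta-w$ and $\theta+w$ contain a whole block $W_l$. In that block, each index with $\sigma_i=1$ has $y_i>\theta$ and is selected. Each index with $\sigma_i=-1$ has $-\theta<y_i\le-\theta/2$ and is unselected. So the correlation of $\psi_l$ has magnitude at least
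$$\frac1{q\sqrt w}\cdot\frac w3\cdot\frac\theta2=\frac{\sqrt q}{6}\,\theta>\theta .$$
This exceeds every true correlation, and the next step selects a wrong index. ∎

On the same instances, DMP makes no wrong selection for a fraction $1-o(1)$ of the sign patterns, by Proposition 1. The example also shows that $M$ cannot be replaced by $\mu$ in Proposition 2.

## VI. Conclusion

For typical signs, a greedy algorithm can avoid all wrong selections up to $\delta_{2s}\sqrt{2\ln s}=1$, and this threshold is asymptotically exact. DMP reaches it at any dynamic range and ambient dimension, under arbitrary bounded noise, and without knowing the sparsity. AMOP also has a guarantee of order $1/\sqrt{\ln s}$ when the dynamic range is bounded. At unrestricted dynamic range, no rule for choosing the batch size gives a fully orthogonal algorithm such a guarantee.
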